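# A short proof that Zadeh's pivot rule with least-index tie-breaking is exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedmann (IPCO, 2011) gave Markov decision processes (MDPs) and linear programs of size $\mathcal O(n^2)$ on which Zadeh's LEAST-ENTERED pivot rule, with suitable tie-breaking, takes $\Omega(2^n)$ steps. Disser and Hopp repaired his analysis, and the three authors later reduced the size to $\mathcal O(n)$. All of these proofs require intricate bookkeeping of occurrence records. We give a short, self-contained proof of the lower bound by means of a new instance. Our MDP has $6n+2$ states and $14n+3$ actions, and its numbers have $\mathcal O(n)$ bits. From a specified start, both policy iteration and the Simplex method perform at least $(4n+1)(2^n-1)$ steps when ties are broken by least index in an explicit, fixed numbering of the actions. The MDP is a binary counter in which, at count $b$, every occurrence record that must be known exactly equals $\lfloor b/2\rfloor$ or $\lceil b/2\rceil$.

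## 1 Introduction

The running time of Dantzig's Simplex method [2] depends on the *pivot rule* that selects the variable entering the basis. Beginning with Klee and Minty [7], many rules have been shown to take exponentially many steps. The classical bad instances pivot on some variables far more often than on others. Zadeh's LEAST-ENTERED rule [11] counteracts this imbalance: among the improving variables, it takes one that has entered the basis the fewest times.

The first superpolynomial lower bound for this rule is due to Friedmann [5]. He built a Markov decision process (MDP) of size $\mathcal O(n^2)$ on which the single-switch version of Howard's Policy Iteration Algorithm [6], with suitable tie-breaking, imitates an $n$-bit counter. This yields $\Omega(2^n)$ iterations, both on the MDP and on an associated linear program. Disser and Hopp [4] found three flaws in the analysis and recovered the bound, building on Friedmann's tables of phases, improving switches and occurrence records.

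Disser, Friedmann and Hopp [3] subsequently obtained $\Omega(2^n)$ iterations with size $\mathcal O(n)$, and also treated parity games. Their proof is long and uses a tie-breaking rule designed for the instance. Thomas [10] proved an exponential bound with ties broken by a fixed list, but for acyclic unique sink orientations that are not known to arise from linear programs.

***Our contribution.*** We prove the lower bound of [4, 5] from first principles, for MDPs and for linear programs (Theorem 5.3). Our instances have $\mathcal O(n)$ variables, as in [3], and ties are broken by least index in a numbering that we fix in advance. We replace Friedmann's MDP and make no claim about the behavior of his particular instance.

Several ideas are borrowed. The binary counter with two alternately active "bicycles" per bit, each a cycle that is left with tiny probability, is Friedmann's [5]. That the levels only need feedback about the parity of the counter is the key idea of [3]. Comparing a choice between two states with their average is a device we take from Melekopoglou and Condon [8].

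The new ingredient is that each edge of a bicycle comes in two nearly identical copies, and a two-state clock makes the copies preferable in turn. In Friedmann's construction, a closed bicycle stops switching, so its occurrence records fall behind and must catch up later. Here, a closed bicycle switches between the copies exactly as often as an open bicycle switches to them, so no record of these edges falls behind. In addition, four local rules describe the improving switches of *every* policy. No values need to be computed along the run.

***Outline.*** Section 2 fixes terminology, and Section 3 defines the MDP. Section 4 determines its improving switches. Section 5 follows the algorithm through one increment of the counter and derives the lower bound, and Section 6 concludes. All proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Policy iteration and the Simplex Algorithm

An MDP consists of a finite set $S$ of *states* and, for each $s\in S$, its own finite, nonempty set $A(s)$ of *actions*. An action is a probability distribution over states and *terminals*, which we write as a formal convex combination. The terminal $[r]$ ends the process and pays the reward $r\in[0,1]$. In the graph model of [4, 5], an action is an edge to a randomization vertex, and $[r]$ is a vertex whose only edge has reward $r$ and leads to the sink.

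A *policy* $\sigma$ selects an action $\sigma(s)\in A(s)$ for every state $s$, and we say that $s$ *uses* this action. The MDP is *stopping* if, under every policy, a terminal is reachable from every state. A terminal is then reached almost surely, and the *value* $\mathrm{VAL}_\sigma(s)$ is the expected reward when starting in $s$. We set $\mathrm{VAL}_\sigma([r]):=r$ and extend $\mathrm{VAL}_\sigma$ linearly to actions. Thus $\mathrm{VAL}_\sigma(s)=\mathrm{VAL}_\sigma(\sigma(s))$, and all values lie in $[0,1]$. We omit $\sigma$ when it is clear.

An action $a\in A(s)$ is an *improving switch* if $\mathrm{VAL}(a)>\mathrm{VAL}(s)$. To *apply* it means to replace $\sigma(s)$ by $a$. The Policy Iteration Algorithm applies one improving switch per iteration until none is left. The *occurrence record* of an action is the number of times it has been applied so far, and all records are initially zero. Given a numbering of the actions, the LEAST-ENTERED rule with *least-index tie-breaking* applies the first among the improving switches of minimum record.

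Let $r_a$ be the expected reward paid immediately by action $a$, and let $P_{a,s}$ be the probability that $a$ leads to state $s$. The associated linear program is

$$
\max\ \sum_a r_ay_a\quad\text{subject to}\quad \sum_{a\in A(s)}y_a-\sum_a P_{a,s}\,y_a=1\ \ (s\in S),\qquad y\ge 0. \tag{2.1}
$$

The following correspondence is standard, see [9]. We include a proof for completeness.

**Lemma 2.1.** *For a stopping MDP, the feasible bases of (2.1) are the policies, and all of them are nondegenerate. A variable $y_a$ has positive reduced cost if and only if $a$ is an improving switch, and pivoting on $y_a$ then applies this switch.*

### 2.2 Binary numbers

Fix $n\ge1$. For $b\in\{0,\dots,2^n-1\}$, we write $b=\sum_{i=1}^n b_i2^{i-1}$ with $b_i\in\{0,1\}$, and we set $b_{n+1}:=0$. If $b<2^n-1$ and $\ell$ is the least index with $b_\ell=0$, then $b+1$ differs from $b$ exactly in the bits $1,\dots,\ell$.

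## 3 Lower Bound Construction

Let

$$
\delta:=10^{-(n+1)},\qquad \epsilon:=\delta^2,\qquad \gamma_i:=10^i\delta\quad(1\le i\le n+1).
$$

The MDP $M_n$ has $n$ *levels*. Level $i\in\{1,\dots,n\}$ consists of two states $u_i^0,u_i^1$ and four states $x_{i,j}^p$, where $j,p\in\{0,1\}$. Two further states $u_0^0,u_0^1$ form the *clock*. We also name two terminals, $u_{n+1}^0:=[1]$ and $u_{n+1}^1:=[0]$. Table 1 lists all actions.

| State | Action | Distribution |
|---|---|---|
| $u_i^0$ | (only action) | $\frac13\big(u_{i+1}^0+u_{i+1}^1+[5\gamma_i]\big)$ |
| $u_i^1$ | (only action) | $\frac13\big(x_{i,0}^0+x_{i,1}^0+[0]\big)$ |
| $x_{i,j}^p$ | $\mathsf{exit}$ | $(1-\delta)\,u_{i+1}^{1-j}+\delta\,u_1^{1-p}$ |
| $x_{i,j}^p$ | $\mathsf{link}_q$ | $(1-\epsilon)\,x_{i,j}^{1-p}+\epsilon\big((1-\delta)\,u_{i+1}^{j}+\delta\,u_0^q\big)$ |
| $u_0^0$ | (only action) | $\frac12\big(u_1^0+u_1^1\big)$ |
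| $u_0^1$ | $\mathsf{tick}_p$ | $u_1^p$ |

Table 1: The actions of $M_n$, for $1\le i\le n$ and $j,p,q\in\{0,1\}$.

The MDP is stopping: each $u_i^j$ with $i\ge1$ is a terminal or can move to one directly, and every action of every other state can move to such a $u_i^j$.

The pair $B_{i,j}:=\{x_{i,j}^0,x_{i,j}^1\}$ is called a *bicycle*. Its two states are *partners*, and $x_{i,j}^p$ lies on *side* $p$. A state *exits* if it uses $\mathsf{exit}$, and it *links* if it uses $\mathsf{link}_0$ or $\mathsf{link}_1$. A bicycle is *closed* if both of its states link, and *open* otherwise. Up to small errors, $B_{i,j}$ leads to $u_{i+1}^j$ when closed and to $u_{i+1}^{1-j}$ when open.

For a given policy and $0\le i\le n+1$, define

$$
\beta_i:=\begin{cases}1&\text{if }\mathrm{VAL}(u_i^1)>\mathrm{VAL}(u_i^0),\\ 0&\text{otherwise.}\end{cases}
$$

In particular, $\beta_{n+1}=0$. The bicycle $B_{i,j}$ is *active* if $j=\beta_{i+1}$, and *inactive* otherwise. The numbers $\beta_1,\dots,\beta_n$ will be the bits of the counter, while $\beta_0$ determines which of the two links is better.

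## 4 Improving Switches

We first show that the bits depend only on which bicycles are closed.

**Lemma 4.1.** *For every policy and every $i\in\{1,\dots,n\}$, we have $|\mathrm{VAL}(u_i^1)-\mathrm{VAL}(u_i^0)|\ge\gamma_i$. Moreover, $\beta_i=1$ if and only if the active bicycle of level $i$ is closed and the inactive one is open.*

A policy *represents* $b$ if no level has two closed bicycles and, for each level $i$, the bicycle $B_{i,b_{i+1}}$ is closed exactly when $b_i=1$. Starting from $\beta_{n+1}=b_{n+1}=0$ and applying Lemma 4.1 for $i=n,\dots,1$, we obtain the following.

**Corollary 4.2.** *If a policy represents $b$, then $\beta_i=b_i$ for all $i\in\{1,\dots,n+1\}$.*

The next lemma describes all improving switches. After it, the argument is purely combinatorial.

**Lemma 4.3.** *The following statements hold for every policy and every state $x=x_{i,j}^p$.*

1. *We have $\beta_0=1$ if and only if $\mathsf{tick}_{\beta_1}$ is in use. An unused action $\mathsf{tick}_q$ is improving if and only if $q=\beta_1$.*
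2. *If $x$ uses $\mathsf{link}_{1-q}$, then its action $\mathsf{link}_q$ is improving if and only if $q=\beta_0$.*
3. *Suppose that the partner of $x$ exits. If $x$ exits, then each of its links is improving if and only if $p=\beta_1$. If $x$ links, then its exit is improving if and only if $p\ne\beta_1$.*
4. *Suppose that the partner of $x$ links. If $x$ exits, then each of its links is improving if and only if $B_{i,j}$ is active. If $x$ links, then its exit is improving if and only if $B_{i,j}$ is inactive.*

For exits, the last two statements combine as follows.

**Corollary 4.4.** *The improving exits are exactly the exits of closed inactive bicycles and the unused exits on side $1-\beta_1$ of open bicycles.*

## 5 Incrementing the Counter

### 5.1 Canonical policies and the ordering of the actions

The algorithm will visit the following policies in increasing order of $b$.

**Definition 5.1** (Canonical policy)**.** For $b\in\{0,\dots,2^n-1\}$, the policy $\sigma_b$ is given as follows.

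- The state $u_0^1$ uses $\mathsf{tick}_{b_1}$.
- If $b_i=1$, then both states of $B_{i,b_{i+1}}$ use $\mathsf{link}_1$.
- In every other bicycle, the state on side $b_1$ uses $\mathsf{link}_1$ and its partner exits.

Note that $\sigma_b$ represents $b$. For $p\in\{0,1\}$, let $\Lambda_p$ be the following list of $4n+1$ actions:

$$
\Lambda_p:=\big(\text{all actions }\mathsf{link}_0\text{ on side }p;\ \ \mathsf{tick}_p;\ \ \text{all actions }\mathsf{link}_1\text{ on side }p\big).
$$

Within each of the two blocks of links, the states $x_{i,j}^p$ are sorted by increasing $i$, and then by $j$. We number the actions of $M_n$ in the order

$$
\text{all exits (in any fixed order)},\qquad \Lambda_1,\qquad \Lambda_0. \tag{5.1}
$$

The actions of states without a choice come last. They are never improving, and we ignore them from now on.

### 5.2 The transition from $\sigma_b$ to $\sigma_{b+1}$

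The algorithm works through $\Lambda_1$ and $\Lambda_0$ alternately, one list per increment. The first switch of an increment closes a bicycle and thereby flips $\beta_1$. This makes the exits on the opposite side improving in all open bicycles. These exits are applied at once, so the rest of the list can be applied without closing a second bicycle.

**Theorem 5.2.** *Run the Policy Iteration Algorithm on $M_n$ from $\sigma_0$, using the* LEAST-ENTERED *rule with least-index tie-breaking for the order (5.1). Let $0\le b<2^n-1$, let $p:=1-b_1$, and let $\ell$ be the least index with $b_\ell=0$. Then the algorithm reaches $\sigma_b$ and proceeds to $\sigma_{b+1}$ in three phases.*

1. *It applies $\mathsf{link}_0$ on side $p$ of $B_{\ell,b_{\ell+1}}$.*
2. *It applies a sequence of exits, each of which replaces an action $\mathsf{link}_1$.*
3. *It applies all remaining actions of $\Lambda_p$, once each and in the order of the list.*

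This theorem does for $M_n$ what [4, Theorem 5.13] does for Friedmann's MDP. The lower bound follows by counting the switches.

**Theorem 5.3.** *For every $n\ge1$, the MDP $M_n$ has $6n+2$ states and $14n+3$ actions. Each action has at most three outcomes, and all probabilities and rewards are rationals with $\mathcal O(n)$ bits. Started at $\sigma_0$, the Policy Iteration Algorithm using the* LEAST-ENTERED *rule with least-index tie-breaking for the order (5.1) performs at least*

$$(4n+1)(2^n-1)$$

*iterations. The same bound holds for the Simplex Algorithm, with the same rule and initial basis $\sigma_0$, on the nondegenerate linear program (2.1), which has $6n+2$ equations and $14n+3$ nonnegative variables.*

## 6 Conclusion

We have shown that the lower bound for Zadeh's rule follows from a counter whose open and closed bicycles accumulate occurrence records at the same rate. The bound is exponential in the number of variables and constraints.

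Disser and Hopp [4] asked for a lower bound under a natural tie-breaking rule. Theorem 5.3 gives one for least-index tie-breaking, where the numbering is part of the instance, as it is in lower bounds for Bland's rule [1]. Our proof does not cover other ways of breaking ties, such as at random or by largest reduced cost.

## A Omitted Proofs

### A.1 Proofs of Section 2

*Proof of Lemma 2.1.* Every feasible solution has a positive variable in each set $A(s)$. A basis has at most $|S|$ elements, so every feasible basis is a policy.

Conversely, let $P_\sigma$ be the matrix of transition probabilities between states under a policy $\sigma$. Since the MDP is stopping, $I-P_\sigma$ has the inverse $\sum_{k\ge0}P_\sigma^k$, which is entrywise at least $I$. The columns of $\sigma$ form the matrix $(I-P_\sigma)^\top$. Hence $\sigma$ is a basis, and all its basic variables are at least $1$.

The dual solution of this basis is $(I-P_\sigma)^{-1}(r_{\sigma(s)})_{s\in S}$, which is the vector of values. The reduced cost of $a\in A(s)$ is therefore

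$$
r_a+\sum_{t\in S}P_{a,t}\mathrm{VAL}(t)-\mathrm{VAL}(s)=\mathrm{VAL}(a)-\mathrm{VAL}(s).
$$

Finally, exchanging $\sigma(s)$ for $a$ gives another policy, and thus a nondegenerate feasible basis. So when $y_a$ enters, $y_{\sigma(s)}$ is the unique leaving variable. □

### A.2 Proofs of Section 4

Both proofs use the same three estimates. Fix a policy and a bicycle $B_{i,j}$, and abbreviate $x^p:=x_{i,j}^p$. Let $E^p$ be the value of the exit of $x^p$, and let

$$L_q:=(1-\delta)\mathrm{VAL}(u_{i+1}^j)+\delta\,\mathrm{VAL}(u_0^q).$$

All values lie in $[0,1]$. Hence, for both $p$ and every convex combination $L$ of $L_0$ and $L_1$,

$$
|E^p-\mathrm{VAL}(u_{i+1}^{1-j})|\le\delta\qquad\text{and}\qquad|L-\mathrm{VAL}(u_{i+1}^{j})|\le\delta. \tag{A.1}
$$

Let $a$ be the action $\mathsf{link}_q$ of $x^p$, so that $\mathrm{VAL}(a)=(1-\epsilon)\mathrm{VAL}(x^{1-p})+\epsilon L_q$. If the partner $x^{1-p}$ exits, then

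$$
|\mathrm{VAL}(a)-E^{1-p}|\le\epsilon. \tag{A.2}
$$

If the partner uses $\mathsf{link}_{q'}$, then $\mathrm{VAL}(a)=(1-\epsilon)^2\mathrm{VAL}(x^p)+(1-\epsilon)\epsilon L_{q'}+\epsilon L_q$. With $\lambda:=1-(1-\epsilon)^2>0$, this reads

$$
\mathrm{VAL}(a)-\mathrm{VAL}(x^p)=\lambda\big(L-\mathrm{VAL}(x^p)\big) \tag{A.3}
$$

for a convex combination $L$ of $L_0$ and $L_1$. In particular, if the bicycle is closed, then taking $a$ to be the link in use gives $\mathrm{VAL}(x^p)=L$.

*Proof of Lemma 4.1.* By (A.1)–(A.3), the value of $x_{i,j}^0$ is within $\delta$ of $\mathrm{VAL}(u_{i+1}^j)$ if $B_{i,j}$ is closed. It is within $\delta+\epsilon\le2\delta$ of $\mathrm{VAL}(u_{i+1}^{1-j})$ if $B_{i,j}$ is open.

We use downward induction on $i$. Let $H$ be the larger and $h$ the smaller of the values of $u_{i+1}^0$ and $u_{i+1}^1$. Then $H-h\ge\gamma_{i+1}=10\gamma_i$. For $i=n$ this holds because $\gamma_{n+1}=1$, and otherwise it is the induction hypothesis.

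Up to an error of $2\delta$, the state on side $0$ of the active bicycle has value $H$ if that bicycle is closed and $h$ if it is open. For the inactive bicycle, the roles of $H$ and $h$ are exchanged. Using indicator notation, set

$$\tau:=\mathbf 1(\text{the active bicycle is closed})-\mathbf 1(\text{the inactive bicycle is closed}).$$

The first two rows of Table 1 give

$$
3\big(\mathrm{VAL}(u_i^1)-\mathrm{VAL}(u_i^0)\big)=\tau(H-h)-5\gamma_i+\eta,\qquad\text{where }|\eta|\le4\delta\le2\gamma_i.
$$

The right-hand side is at least $3\gamma_i$ if $\tau=1$, and at most $-3\gamma_i$ if $\tau\le0$. Both claims follow. □

*Proof of Lemma 4.3.*

1. By Lemma 4.1, $u_1^{\beta_1}$ has strictly larger value than $u_1^{1-\beta_1}$. The state $u_0^1$ selects one of these two values, and $u_0^0$ has their average. This proves both claims and also shows that $\mathrm{VAL}(u_0^0)\ne\mathrm{VAL}(u_0^1)$.

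2. The value of $\mathsf{link}_q$ minus that of $\mathsf{link}_{1-q}$ is $\epsilon\delta\big(\mathrm{VAL}(u_0^q)-\mathrm{VAL}(u_0^{1-q})\big)$. As the two clock states have distinct values, this is positive exactly when $q=\beta_0$.

3. We have $E^{1-p}-E^p=\delta\big(\mathrm{VAL}(u_1^p)-\mathrm{VAL}(u_1^{1-p})\big)$. By Lemma 4.1, this has absolute value at least $\delta\gamma_1=10\epsilon$. By (A.2), both links of $x$ therefore have value greater than $E^p$ if $p=\beta_1$, and less than $E^p$ otherwise.

4. Let $L$ be any convex combination of $L_0$ and $L_1$. The values of $u_{i+1}^0$ and $u_{i+1}^1$ differ by at least $\gamma_{i+1}>2\delta$. By (A.1), we thus have $L>E^p$ if the bicycle is active, and $L<E^p$ if it is inactive. If $x$ exits, then $\mathrm{VAL}(x)=E^p$, and the claim follows from (A.3). If $x$ links, then the bicycle is closed and $\mathrm{VAL}(x)$ is such a combination $L$. The exit is then improving exactly when $E^p>L$. □

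### A.3 Proofs of Section 5

*Proof of Theorem 5.2.* We use induction on $b$. Assume that the algorithm has reached $\sigma_b$ and that all earlier transitions had the stated form. This holds trivially for $b=0$. Let $m:=\lfloor b/2\rfloor$.

**Occurrence records.** The earlier transitions used the lists $\Lambda_1,\Lambda_0,\Lambda_1,\dots$ in turn. So every action of $\Lambda_1$ has record $\lceil b/2\rceil$, and every action of $\Lambda_0$ has record $\lfloor b/2\rfloor$. In particular, the actions of $\Lambda_p$ have record $m$. Those of $\Lambda_{1-p}$ have record $m+1$ if $b$ is odd. If $b$ is even, they have record $m$ but come after $\Lambda_p$ in (5.1).

Call an action of $\Lambda_p$ *pending* until it is applied in the current transition, which raises its record to $m+1$. We obtain:

> $(\ast)$ If no exit is improving and some pending action is improving, then the algorithm applies the first improving pending action.

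We also need a bound for exits. Consider a state that uses $\mathsf{link}_1$ in $\sigma_b$, and count the periods in which it has used this action, including the current one. On side $0$ there are $1+\lfloor b/2\rfloor$ periods, since the state uses $\mathsf{link}_1$ in $\sigma_0$. On side $1$ there are $\lceil b/2\rceil$. Both numbers are at most $m+1$. Every application of the state's exit ended one period, and the current period has not ended. Therefore:

> $(\ast\ast)$ If a state uses $\mathsf{link}_1$ in $\sigma_b$, then its exit has record at most $m$ when $\sigma_b$ is reached.

**Phase 1.** In $\sigma_b$, we have $\beta_i=b_i$ for $i\ge1$ by Corollary 4.2, and $\beta_0=1$ by Lemma 4.3 (1). Every closed bicycle is active, and in every open bicycle the state on side $p=1-\beta_1$ exits. By Corollary 4.4, no exit is improving.

Consider the actions $\mathsf{link}_0$ on side $p$, which form the first block of $\Lambda_p$. In a closed bicycle, this action is not improving, by Lemma 4.3 (2). In an open bicycle, it is improving exactly when the bicycle is active, by Lemma 4.3 (4). The open active bicycles are the $B_{i,b_{i+1}}$ with $b_i=0$. By $(\ast)$, the algorithm applies $\mathsf{link}_0$ in the lowest of them, and so closes $B_{\ell,b_{\ell+1}}$.

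The new policy represents $b+1$. Indeed, levels above $\ell$ are unchanged, and so are their bits. In level $\ell$, exactly the bicycle $B_{\ell,b_{\ell+1}}=B_{\ell,(b+1)_{\ell+1}}$ is closed, and $(b+1)_\ell=1$. In a level $i<\ell$, the bicycle $B_{i,(b+1)_{i+1}}=B_{i,1-b_{i+1}}$ is open, and $(b+1)_i=0$. By Corollary 4.2, we now have $\beta_1=p$.

**Phase 2.** By Corollary 4.4, an improving exit never belongs to a closed active bicycle, and applying an exit closes no bicycle. So, while only exits are applied, the policy continues to represent $b+1$.

The only state using $\mathsf{link}_0$ lies in the closed active bicycle of level $\ell$. Hence each improving exit belongs to a state that has used $\mathsf{link}_1$ ever since $\sigma_b$, and it has record at most $m$ by $(\ast\ast)$. All actions of $\Lambda_0$ and $\Lambda_1$ have record at least $m$ and come after the exits in (5.1). The algorithm therefore applies exits, each replacing $\mathsf{link}_1$, as long as any exit is improving.

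This ends, because the number of exiting states grows with each step. By Corollary 4.4, the policy then has the following property:

> $(\dagger)$ It represents $b+1$, every closed bicycle is active, and in every open bicycle the state on side $1-p$ exits.

**Phase 3.** Under $(\dagger)$, no exit is improving, again by Corollary 4.4. Applying an action of $\Lambda_p$ preserves $(\dagger)$: it opens no bicycle, and it closes none because it leaves side $1-p$ unchanged. By $(\ast)$, it thus suffices to check that each pending action is improving when its turn in $\Lambda_p$ comes. Throughout, $\beta_1=p$.

- Consider a pending action $\mathsf{link}_0$. Since $\mathsf{tick}_{1-p}$ is still in use, $\beta_0=0$ by Lemma 4.3 (1). If the state uses $\mathsf{link}_1$, the action is improving by Lemma 4.3 (2). If the state exits, then so does its partner by $(\dagger)$, and the action is improving by Lemma 4.3 (3).
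- Next, $\mathsf{tick}_p$ is improving by Lemma 4.3 (1), and applying it gives $\beta_0=1$.
- Each pending action $\mathsf{link}_1$ then belongs to a state that uses $\mathsf{link}_0$, so it is improving by Lemma 4.3 (2).

At the end, $\mathsf{tick}_p$ is in use and all states on side $p=(b+1)_1$ use $\mathsf{link}_1$. By $(\dagger)$, the closed bicycles are those of $\sigma_{b+1}$, and in all other bicycles the state on side $1-p$ exits. No state on side $1-p$ has switched to $\mathsf{link}_0$ in this transition, so those in closed bicycles use $\mathsf{link}_1$. The policy is therefore $\sigma_{b+1}$. □

*Proof of Theorem 5.3.* Each level has $6$ states and $14$ actions, and the clock has $2$ states and $3$ actions. By Table 1, each action has at most three outcomes. All probabilities and rewards lie in $[0,1]$ and have a denominator dividing $3\cdot10^{3(n+1)}$.

By Theorem 5.2, the algorithm performs $2^n-1$ consecutive transitions, and each of them applies all $4n+1$ actions of $\Lambda_0$ or of $\Lambda_1$. By Lemma 2.1, the Simplex Algorithm on (2.1) has the same improving choices and the same occurrence records in every step, so it performs the same sequence of pivots. □
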